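\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}

\title{A Counting Proof of the Lower Bound for Partial Detection in Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a one-page counting proof of a theorem of Bshouty: a randomized non-adaptive group testing algorithm that finds $\ell$ defective items among $n$, without knowing how many items are defective, needs
\[
  \Omega\!\left(\ell\log^2(n/\ell)\right)
\]
tests. The proof uses no information theory and gives an explicit constant for all $1\le\ell\le n/16$.

We run the algorithm on independent random sets of geometrically decreasing sizes. The answers of one test in all the runs can be recorded as a single non-negative integer of mean at most $2$. With $q$ tests there are therefore only $2^{O(q)}$ likely lists of outputs, and a union bound over these lists proves the theorem.
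\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman~\cite{Dorfman}, an unknown subset $I$ of the items $[n]=\{1,\dots,n\}$ is defective, and a test reports whether a chosen set of items meets $I$. An algorithm is non-adaptive if it chooses all its tests before seeing any answer. See~\cite{AJS} for a survey of the theory and its applications.

This paper concerns partial detection, where it is enough to name $\ell$ of the $d=|I|$ defective items. For randomized non-adaptive algorithms that are not told $d$, Bshouty and Haddad-Zaknoon~\cite{BHZ} showed that $O(\ell\log^2 n)$ tests suffice, and gave a lower bound that is smaller by a factor of $\log\ell+\log\log n$. Bshouty~\cite{Bshouty} then proved the lower bound
\[
  \Omega\!\left(\ell\log^2(n/\ell)\right).
\]
The case $\ell=1$ had been settled earlier by Kawachi, Rossman, and Watanabe~\cite{KRW}, under the name of witness finding and for arbitrary monotone queries. The proofs in both \cite{Bshouty} and \cite{KRW} rest on entropy.

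Our contribution is an elementary proof of Bshouty's theorem in its full range. It uses Markov's inequality, the union bound, one geometric series, and the formula for the number of integer vectors with bounded sum. The whole proof is in Section~\ref{sec:lower}. Section~\ref{sec:upper}, which that proof does not use, records an upper bound and explains why the one stated in~\cite{Bshouty} needs an extra term when $\ell$ is nearly linear in $n$.

\subsection{Our Technique}

The proof in~\cite{Bshouty} considers a random defective set at each of $\Theta(\log(n/\ell))$ sizes, or scales. A Fano-type lemma bounds from below the information that the algorithm must obtain at each scale. The chain rule and subadditivity pass this requirement to the individual tests. The binary entropy of each test is then estimated in three ranges of scales, and both sides are summed over the scales.

We keep the random sets at geometric scales. We also keep the observation, central to \cite{Bshouty,KRW}, that the answer to a test is predictable at scales far from its own. The new step is to run the algorithm at all scales in one experiment, on \emph{independent} sets, and to count outcomes.

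For each test, predict its answer at every scale, and write the errors of prediction as the binary digits of an integer, with the safest predictions in the most significant places. When consecutive scales differ by a factor of $16$, the digit of value $2^r$ is nonzero with probability at most $4^{-r}$, so the integer has mean at most $2$. The integers of the $q$ tests thus usually add up to $O(q)$, which leaves $2^{O(q)}$ possibilities for the list of outputs. By independence, a fixed list is correct at a majority of the scales with probability $2^{-\Omega(\ell\log^2(n/\ell))}$. Comparing the two exponents gives the theorem. No lower bound for a single scale is needed.

Counting short descriptions is a standard method~\cite{MMR}, and the mean of an integer label as a measure of uncertainty is familiar from Massey's work on guessing~\cite{Massey}. Kapralov et al.~\cite{KNPWWY} used a different encoding argument to prove a bound of the same form for the universal relation in communication complexity.

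\section{Model and Main Result}

We use the model and notation of~\cite{Bshouty}. Logarithms have base $2$ unless another base is shown. The answer $T_I(Q)$ to a test $Q\subseteq[n]$ is $1$ if $Q\cap I\neq\varnothing$ and $0$ otherwise. A randomized non-adaptive algorithm with $q$ tests draws a seed, independently of $I$, and the seed determines tests $Q_1,\dots,Q_q$. The output $L$ is a function of the seed and the answers $T_I(Q_1),\dots,T_I(Q_q)$. The algorithm \emph{succeeds} on $I$ if $L$ is an $\ell$-element subset of $I$.

The following is Theorem~1 of~\cite{Bshouty}, with an explicit constant.

\begin{theorem}[Main theorem]\label{thm:main}
Let $1\le\ell\le n/16$. If a randomized non-adaptive algorithm with $q$ tests succeeds with probability at least $2/3$ on each $I\subseteq[n]$ with $|I|\ge\ell$, then
\[
  q\ge\frac1{800}\,\ell\log^2(n/\ell).
\]
\end{theorem}

The next theorem shows that this is tight whenever $\log^2(n/\ell)=\Omega(\log n)$, and in particular when $\ell\le n^c$ for a fixed $c<1$.

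\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le\ell\le n/16$. Some randomized non-adaptive algorithm with $O(\ell\log^2(n/\ell)+\ell\log n)$ tests succeeds with probability at least $2/3$ on each $I\subseteq[n]$ with $|I|\ge\ell$.
\end{theorem}

\section{Lower Bound}\label{sec:lower}

Put
\[
  m=\lfloor\log_{16}(n/\ell)\rfloor\ge1,\qquad
  h=\lfloor m/2\rfloor+1,\qquad
  d_j=16^{m-j}\ell\quad(j=1,\dots,m).
\]
Then $\ell\le d_j\le 16^{-j}n$, and $h\ge(m+1)/2>\frac18\log(n/\ell)$. Let $I_1,\dots,I_m$ be independent, with $I_j$ a uniformly random $d_j$-element subset of $[n]$. Call a list of sets $(L_1,\dots,L_m)$ \emph{good} if $L_j$ is an $\ell$-element subset of $I_j$ for at least $h$ indices $j$.

\subsection{One Fixed List Is Rarely Good}

\begin{lemma}[One list]\label{lem:list}
A fixed list is good with probability at most $\frac14\cdot4^{-\ell h^2}$.
\end{lemma}

\begin{proof}
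A fixed $\ell$-element set lies in $I_j$ with probability at most $(d_j/n)^\ell\le16^{-j\ell}$. There are $\binom mh\le2^{m-1}\le4^{h-1}$ ways to choose $h$ indices, and their sum is always at least $h(h+1)/2$. By independence and the union bound, the probability is at most
\[
  4^{h-1}\cdot16^{-\ell h(h+1)/2}\le\tfrac14\cdot4^{-\ell h^2}.\qedhere
\]
\end{proof}

\subsection{One Test Yields One Small Integer}

\begin{lemma}[One test]\label{lem:test}
For each fixed test $Q$, the answers $T_{I_1}(Q),\dots,T_{I_m}(Q)$ can be encoded injectively by an integer $N\ge0$ with $\E[N]\le2$.
\end{lemma}

\begin{proof}
If $Q$ is empty, all answers are $0$ and we take $N=0$. Otherwise let $x_j=|Q|d_j/n$, so that
\begin{equation}\label{eq:tails}
  \Pr[T_{I_j}(Q)=1]\le x_j,\qquad
  \Pr[T_{I_j}(Q)=0]\le(1-|Q|/n)^{d_j}\le e^{-x_j}\le1/x_j.
\end{equation}
Predict the $j$th answer to be $0$ if $x_j\le1$, and $1$ otherwise. By \eqref{eq:tails}, this prediction is wrong with probability at most $4^{-|\log_4x_j|}$.

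Order the indices as $j_0,\dots,j_{m-1}$ by non-decreasing $|\log_4x_j|$. The numbers $\log_4x_j$ are spaced $2$ apart, so at most $r$ of them lie in the open interval $(-r,r)$. Hence $|\log_4x_{j_r}|\ge r$. Let $N$ be the integer whose binary digit of value $2^r$ is $1$ exactly when the prediction at $j_r$ is wrong. The predictions and their order depend only on $Q$, so $N$ determines the answers, and
\[
  \E[N]\le\sum_{r\ge0}2^r4^{-r}=2.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}

Run the algorithm on each of $I_1,\dots,I_m$, using the same random seed in all runs. The expected number of failed runs is at most $m/3$. If the list of outputs is not good, then at least $m/2$ runs fail, and by Markov's inequality this has probability at most $2/3$. We can therefore fix a seed for which the list of outputs is good with probability at least $1/3$ over $I_1,\dots,I_m$.

The tests are now fixed. Let $N_1,\dots,N_q$ be their integers from Lemma~\ref{lem:test}. Their sum has mean at most $2q$, so it exceeds $24q$ with probability at most $1/12$. The vector $(N_1,\dots,N_q)$ determines every answer in every run, and hence the list of outputs. The number of vectors of $q$ non-negative integers with sum at most $24q$ is $\binom{25q}{q}\le2^{25q}$. So there is a fixed family $\mathcal F$ of at most $2^{25q}$ lists that contains the list of outputs with probability at least $11/12$. By Lemma~\ref{lem:list} and the union bound,
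\[
  \frac14=\frac13-\frac1{12}
  \le\Pr[\text{some list in $\mathcal F$ is good}]
  \le2^{25q}\cdot\frac14\cdot4^{-\ell h^2}.
\]
Thus $q\ge\frac2{25}\ell h^2\ge\frac1{800}\ell\log^2(n/\ell)$, which is Theorem~\ref{thm:main}.\qed

\section{An Upper Bound}\label{sec:upper}

We combine two standard procedures. The first isolates single defectives by random sampling, as in~\cite{BHZ}. The second discards every item that occurs in a negative test; it is called COMP in~\cite{AJS}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $j=0,\dots,\lfloor\log(n/\ell)\rfloor$, draw $36\ell$ samples, each consisting of $2^j$ independent uniform items indexed by $\{0,1\}^j$. Test each sample as a whole. For each of the $j$ coordinates, also test the two halves into which that coordinate splits the sample. The sample has exactly one defective entry if and only if it is positive and exactly one half in each pair is positive. In that case the answers spell out the index of this entry. This part uses $O(\ell\log^2(n/\ell))$ tests.

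In addition, make $t=\lceil6\ell\ln(3n)\rceil$ tests, each containing every item independently with probability $1/(2\ell)$. If the samples identify at least $\ell$ distinct defectives, output $\ell$ of them; such an output is always correct. Otherwise output $\ell$ items that occur in no negative test.

Let $d=|I|$, and suppose first that $d\ge2\ell$. Choose $K=2^j$ with $K\le n/d<2K$. A sample of size $K$ has exactly one defective entry with probability $K(d/n)(1-d/n)^{K-1}\ge1/(2e)>1/6$, and this entry is uniform in $I$. As long as fewer than $\ell$ defectives have been found, each further sample therefore finds a new one with probability at least $1/12$. The expected number of samples needed is at most $12\ell$, so $36\ell$ suffice with probability at least $2/3$.

Now suppose that $\ell\le d<2\ell$. Each additional test contains a given non-defective item and avoids $I$ with probability $\frac1{2\ell}(1-\frac1{2\ell})^d\ge\frac1{6\ell}$. So with probability at least $1-ne^{-t/(6\ell)}\ge2/3$, every non-defective item occurs in a negative test, and the output is correct.
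\end{proof}

\begin{remark}
Theorem~2 of~\cite{Bshouty} states the upper bound $O(\ell\log^2(n/\ell))$ for all $\ell\le n/16$, but the term $\ell\log n$ cannot be dropped throughout this range. Bay, Price, and Scarlett~\cite[Corollary~2.1]{BPS} proved that recovering a uniformly random $k$-element set non-adaptively, for $k\le n/2$ and with success probability bounded away from zero, takes $\Omega(\min\{k\log n,n\})$ tests. When $|I|=\ell$, partial detection is exact recovery. For $\ell=\lceil n/\log n\rceil$ it thus takes $\Omega(n)$ tests, whereas $\ell\log^2(n/\ell)=o(n)$. Their bound, Theorems~\ref{thm:main} and~\ref{thm:upper}, and the option of testing every item separately together show that the complexity is
\[
  \Theta\!\left(\min\left\{n,\ \ell\log^2(n/\ell)+\ell\log n\right\}\right).
\]
\end{remark}

\section{Conclusion}

The $\Omega(\ell\log^2(n/\ell))$ lower bound for partial detection follows from a direct count. Over all scales together, each test produces one integer of mean at most $2$. An algorithm with $q$ tests therefore usually picks its outputs from $2^{O(q)}$ lists, and each of these lists is very unlikely to be good.

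\paragraph{Open problem.} We have not optimized the constants. For fixed $\ell$ and success probability $2/3$, does the optimal number of tests divided by $\log^2 n$ converge as $n\to\infty$, and if so, to what limit?

\begin{thebibliography}{9}

\bibitem{AJS}
M.~Aldridge, O.~Johnson, and J.~Scarlett.
Group testing: an information theory perspective.
\emph{Foundations and Trends in Communications and Information Theory}, 15(3--4):196--392, 2019.

\bibitem{BPS}
W.~H. Bay, E.~Price, and J.~Scarlett.
Optimal non-adaptive probabilistic group testing in general sparsity regimes.
\emph{Information and Inference}, 2022. Numbering as in arXiv:2006.01325.

\bibitem{Bshouty}
N.~H. Bshouty.
A tight scale-locality bound for partial detection in non-adaptive group testing.
arXiv:2608.11858, 2026.

\bibitem{BHZ}
N.~H. Bshouty and C.~A. Haddad-Zaknoon.
On detecting some defective items in group testing.
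\emph{Journal of Combinatorial Optimization}, 51(5):53, 2026. arXiv:2307.04822.

\bibitem{Dorfman}
R.~Dorfman.
The detection of defective members of large populations.
\emph{Annals of Mathematical Statistics}, 14(4):436--440, 1943.

\bibitem{KNPWWY}
M.~Kapralov, J.~Nelson, J.~Pachocki, Z.~Wang, D.~P. Woodruff, and M.~Yahyazadeh.
Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams.
In \emph{FOCS}, 2017. arXiv:1704.00633.

\bibitem{KRW}
A.~Kawachi, B.~Rossman, and O.~Watanabe.
The query complexity of witness finding.
\emph{Theory of Computing Systems}, 61, 2017. Preliminary version in \emph{CSR}, 2014.

\bibitem{Massey}
J.~L. Massey.
Guessing and entropy.
In \emph{IEEE International Symposium on Information Theory}, page 204, 1994.

\bibitem{MMR}
P.~Morin, W.~Mulzer, and T.~Reddad.
Encoding arguments.
\emph{ACM Computing Surveys}, 50(3), 2017.

\end{thebibliography}

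\end{document}
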